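# Why Both End Points Are Needed: Lower Bounds for Deterministic Univariate Global Optimization with Perfect Linear Bounding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bounding function (LBF) bounds a function on an interval and agrees with it at one end point. Wang and Chang improved univariate global optimization by constructing tighter LBF's and by using both end points. We study how far such improvements can go, by granting a deterministic algorithm the best possible LBF's of $f$ and $f'$, together with point evaluations, as its only access to $f$. The task is to find an $\epsilon$-global minimizer on $[0,1]$ when $|f''|\le1$. If only left end points are matched, $\Omega(\epsilon^{-1/3})$ queries are needed in the worst case. If both end points may be matched on overlapping intervals, $O(\log^3(1/\epsilon))$ queries suffice. For fixed $0<\gamma<1/6$, a cost of $O(\epsilon^{-\gamma})$ requires $\Omega(\log(1/\epsilon))$ changes of side, and this order is sufficient. Algorithms that subdivide at their matching points, as that of Wang and Chang does, need $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ queries even with both sides, which is within a logarithm of grid search.

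**Key words:** univariate global optimization, linear lower bounding functions, interval slopes, oracle complexity.

## 1. Introduction

Covering methods find a global minimum by discarding regions on which a lower bound of the objective is too high. Bromberg and Chang [4] proposed to use a linear lower bounding function (LLBF) that is exact at one end of an interval. Wang and Chang [16] tightened these bounds for factorable functions. Their algorithm combines left and right LLBF's in a global phase, and uses one-sided LBF's of $f$ and $f'$ in a local phase. They proved finite termination and reported far fewer evaluations than several classical methods need. The same kind of bound appears as an interval slope [10, 13] and in the cord-slope form [7]. The kite inclusion function [14] is related, and bounds that are exact at the start of an interval are used in ray tracing [1].

The bounds in [16] are deliberately imperfect, since the perfect LLBF is a tangent line that is expensive to compute. To find the limit of all improvements in their construction, we suppose that perfect bounds are available at unit cost. We then ask what can be gained, and whether the use of both end points is essential.

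For functions with a bounded second derivative, the worst-case cost with function and derivative values alone is of order $\epsilon^{-1/2}$ [3, 11, 15]. Instance-dependent bounds are known for Lipschitz functions [2], and the cluster problem has been analyzed for bounding schemes of a given convergence order [5, 8]. These results do not answer our question. The classical lower bounds hide a well between sample points, whereas a perfect LLBF depends on the whole interval and can reveal a distant well. We keep the classical resisting oracle and bump functions [11]. The new ingredient is a way of screening distant wells by nearby ones, whose depths follow a concave profile. We know of no published polynomial lower bound for perfect LBF's.

Section 2 defines the model. All results concern the worst case for deterministic algorithms that have no access to a formula for $f$. Section 3 contains the main result: one side alone costs $\Omega(\epsilon^{-1/3})$, and an algorithm with $S$ changes of side costs $\Omega(3^{-S/2}\epsilon^{-1/6})-1$. Section 4 shows that subdivision algorithms gain at most a logarithmic factor over grid search. Section 5 gives two algorithms with overlapping intervals. The first uses both sides and has polylogarithmic cost. The second shows that the one-sided exponent $1/3$ cannot be raised to $1/2$. Section 6 compares the bounds.

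## 2. Perfect Linear Bounding Functions

### 2.1. THE MODEL

Let $\mathcal F=\{f\in C^2[0,1]: |f''|\le1\}$. An interval of length $L$ with $|f''|\le M$ reduces to this case on replacing $\epsilon$ by $\epsilon/(ML^2)$. Write
$$g[a,x]=\frac{g(x)-g(a)}{x-a}.$$

A *left query* on $[a,b]\subset[0,1]$, where $a<b$, has *matching point* $a$. It returns
$$g(a),\qquad \inf_{a<x\le b}g[a,x],\qquad \sup_{a<x\le b}g[a,x]\qquad\text{for } g=f \text{ and } g=f'. \tag{2.1}$$
These numbers describe the best lower and upper left LBF's of $f$ and $f'$, and so determine all valid ones. A *right query* is the mirror image, with matching point $b$. An *evaluation* returns $f(x)$ and $f'(x)$.

An *algorithm* chooses queries and evaluations deterministically and adaptively, and receives exact answers. For every $f\in\mathcal F$ it must output a point $\hat x$ with $f(\hat x)\le\min f+\epsilon$. Its *cost* is the worst-case total number of queries and evaluations. It *changes sides* whenever two consecutive queries, ignoring evaluations, are of different types.

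A *subdivision algorithm* is one in which no query interval contains an earlier matching point in its interior. Its evaluations are unrestricted. The algorithms of [16] are of this kind when their range estimates are read off from the LBF's, because they only shrink and split the current subregions.

### 2.2. TEST FUNCTIONS AND CEILINGS

Fix an even function $\beta\in C^\infty(\mathbb R)$ that is positive exactly on $(-1,1)$ and satisfies $0\le\beta\le\beta(0)=1$. Put $B=\max|\beta''|$. The *bump* of height $h\ge1$ and center $p$ is $h\beta((x-p)/h)$, and its *base* is $(p-h,p+h)$.

A *landscape* $u$ is a finite sum of bumps with disjoint bases. Thus $u\ge0$ and $|u''|\le B$. Since all bumps have the same range of slopes, $u'$ attains its global maximum and minimum on every base.

For $N\ge1$, the function
$$f(x)=-\frac{u(Nx)}{BN^2} \tag{2.2}$$
belongs to $\mathcal F$. It also has $|f'|\le1$, so its perfect LBF's satisfy the hypothesis of [16, Theorem 4.1] with $G=1$. Queries on $f$ and on $u$ are equivalent. In Sections 3 and 4 we therefore let the algorithm maximize $u$ over $[0,N]$.

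The adversary answers according to a current landscape $u$ and adds bumps as the algorithm proceeds. A *ceiling* for $u$ is a function $c:\mathbb R\to[0,\infty]$ that vanishes wherever $u>0$. The pair $(u,c)$ is *safe* for a query or evaluation if $u+v$ gives the same answer as $u$ for every landscape $v\le c$. Lowering the ceiling preserves safety.

LEMMA 2.1. *Let $(u,c)$ be safe for a query or evaluation, let $g\le c$ be a bump, and let $\tilde c\le c$ be a ceiling for $u+g$. Then $u+g$ gives the same answer as $u$, and $(u+g,\tilde c)$ is safe for it.*

*Proof.* If $v\le\tilde c$ is a landscape, its bases avoid the base of $g$. Hence $g+v$ is a landscape below $c$. ∎

The next lemma describes how one bump screens everything behind it.

LEMMA 2.2. *Suppose that $[a,z]$ contains the base of a bump of $u$, and that the ceiling $c$ vanishes on $[a,z]$. Suppose that an affine function $\ell$ and a point $e\in(a,z]$ satisfy*
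$$u(a)\le\ell(a),\qquad u(e)=\ell(e),\qquad c\le\ell\ \text{ on }[z,\infty).$$
*Then $(u,c)$ is safe for every left query with matching point $a$, and for the evaluation at $a$.*

*Proof.* Let $w=u+v$, where $v\le c$ is a landscape. Then $w=u$ on $[a,z]$, so we need only consider queries on $[a,b]$ with $b>z$.

If $x>z$ and $v(x)>0$, then $w(x)=v(x)\le\ell(x)$. Since $\ell(a)\ge u(a)$,
$$w[a,x]\le\frac{\ell(x)-u(a)}{x-a}\le\frac{\ell(e)-u(a)}{e-a}=u[a,e].$$
Elsewhere on $[a,b]$ we have $w=u$, and everywhere $w\ge u$. The suprema of $w[a,\cdot]$ and $u[a,\cdot]$ therefore agree.

The other three slopes in (2.1) are given by the infimum of $g[a,\cdot]$ for $g=w$, $w'$ and $-w'$. Each such $g$ attains its global minimum at some $y\in(a,z]$. For $x>y$,
$$g[a,x]\ge\frac{g(y)-g(a)}{x-a}\ge g[a,y].$$
So these infima are determined by the restriction of $w$ to $[a,z]$. ∎

## 3. A Lower Bound for Algorithms That Rarely Change Sides

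### 3.1. CONSTRUCTION OF THE ADVERSARY

We screen each matching point by a bump that touches a parabola $\sqrt{x-s}$. The algorithm may work in many places and later force the screened regions to meet. The parabola is chosen because, with left queries only, two regions can then be merged so that their heights merely add, up to a constant.

Put $\theta=0$ if the algorithm never changes sides, and $\theta=1$ otherwise. A *block* is a pair $(s,k)$ of real numbers with $k\ge1$. Its interval is $I_{s,k}=[s,s+(k+1)^2]$, its *weight* is $k+3$, and its ceiling is
$$c_{s,k}(x)=\begin{cases}(s-x)/(2\theta k),&x<s,\\ 0,&x\in I_{s,k},\\ (k^2+x-s)/(2k),&x>s+(k+1)^2.\end{cases} \tag{3.1}$$
The first expression means $\infty$ when $\theta=0$. The last is the tangent to $\sqrt{x-s}$ at $s+k^2$. In all cases
$$c_{s,k}(x)\ge\operatorname{dist}(x,I_{s,k})/(2k). \tag{3.2}$$

The adversary keeps a landscape $u$ and a finite list of blocks. Let $c$ be the minimum of their ceilings. Initially $u=0$, the list is empty, and $c=\infty$. Two properties are maintained.

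(A) If $u(x)>0$, then some block $(s,k)$ has $x\in I_{s,k}$ and $u(x)\le\sqrt{x-s}$.

(B) All past answers agree with $u$, and $(u,c)$ is safe for all past queries and evaluations.

LEMMA 3.1. *If $s\le t$ and $K\ge k+\sqrt{t-s}$, then $I_{t,k}\subset I_{s,K}$ and $c_{s,K}\le c_{t,k}$. Hence replacing $(t,k)$ by $(s,K)$ preserves* (A) *and* (B).

*Proof.* Put $\rho=\sqrt{t-s}$. The inclusion follows from $\rho^2+(k+1)^2\le(K+1)^2$. The inequality between the ceilings is clear on $I_{s,K}$ and to its left.

On the right we compare the two tangent lines. At $x=s+K^2$ the line of $(s,K)$ has value $K$. The line of $(t,k)$ has value
$$\frac{k^2+K^2-\rho^2}{2k}=K+\frac{(K-k)^2-\rho^2}{2k}\ge K,$$
and it is at least as steep. ∎

**Procedure 1: Answering a left query or an evaluation at $a$**

*Step 1.* Add the block $(a,1)$.

*Step 2.* While two blocks $(s,k)$ and $(t,j)$ in the list satisfy
$$0\le t-s\le r^2,\qquad\text{where } r=\sqrt{(k+3)^2+2\theta j(k+3)}, \tag{3.3}$$
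replace both by $(s,j+r)$.

*Step 3.* The block intervals are now disjoint. Let $(s,k)$ be the block whose interval contains $a$, and put $h=k+2$. Choose a bump $g$ of height $h$, with center in $[s+h^2,s+h^2+h]$, that lies below $\sqrt{x-s}$ and touches it at a point $e$ of its base.

*Step 4.* Replace $u$ by $u+g$ and $(s,k)$ by $(s,h)$. Answer according to the new $u$.

LEMMA 3.2. *Procedure 1 is well defined and preserves* (A) *and* (B). *If $\theta=0$, it increases the sum of the weights by $6$. If $\theta=1$, it increases the sum of their square roots by at most $5/2$.*

*Proof.* Step 1 only lowers the ceiling. Step 2 terminates, and by Lemma 3.1 it preserves (A) and (B) and keeps $a$ inside a block.

In Step 3, consider the maximum of $g(x)-\sqrt{x-s}$ over the closed base of $g$. It depends continuously on the center. It is nonnegative for the center $s+h^2$ and nonpositive for the center $s+h^2+h$. The required bump therefore exists. Its base lies in
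$$\big(s+(k+1)^2,\ s+(k+3)^2\big), \tag{3.4}$$
and $e\le s+h^2$ because $g(e)\le h$.

We check that $g\le c_{t,j}$ for every block $(t,j)$. If $t\le s$, the interval of that block ends before the base of $g$, and on this base
$$c_{t,j}(x)\ge\sqrt{x-t}\ge\sqrt{x-s}\ge g(x).$$
If $t>s$, then (3.3) fails. By (3.4), $t-x>2\theta j(k+3)$ on the base, so $c_{t,j}>h$ there.

Lemmas 2.1 and 3.1 now give (B) for the earlier answers, and (3.4) gives (A). For the new answer, apply Lemma 2.2 with $z=s+(h+1)^2$ and with $\ell$ the tangent to $\sqrt{x-s}$ at $e$. By (A) and disjointness, $u(a)\le\sqrt{a-s}\le\ell(a)$. Since $e\le s+h^2$, the tangent at $s+h^2$ lies below $\ell$ on $[z,\infty)$, and so does the new ceiling.

It remains to count weights. Step 1 adds a weight $4$. Step 4 raises one weight, which is at least $4$, by $2$; its square root rises by at most $1/2$. Step 2 replaces the weights $m=k+3$ and $n=j+3$ by $n+r$. If $\theta=0$, this equals $m+n$. If $\theta=1$, then
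$$n+r\le n+m+\sqrt{2mn}\le(\sqrt m+\sqrt n)^2. \qquad ∎$$

When the algorithm changes sides, we apply the reflection $x\mapsto N-x$ to the landscape and to all queries. The next query is then a left query again.

LEMMA 3.3. *Let $\theta=1$. After a reflection,* (A) *and* (B) *can be restored by replacing each block with one of at most three times its weight.*

*Proof.* Let $I=[p,p+n^2]$, with $n=k+1$, be the reflected interval of a block $(s,k)$. Replace this block by $(p-n^2,3n)$, which has weight $3k+6$ and whose interval contains $I$.

At the points for which the old block provided (A), we have $u(x)\le n\le\sqrt{x-(p-n^2)}$. So (A) is restored.

For (B), it suffices by (3.2) to show that the new ceiling is at most $\operatorname{dist}(x,I)/(2k)$. This is clear on the new interval and to its left. To its right, $y=x-(p-n^2)$ is at least $9n^2$, and
$$\frac{9n^2+y}{6n}\le\frac{y}{3n}\le\frac{y-2n^2}{2n}\le\frac{\operatorname{dist}(x,I)}{2k}. \qquad ∎$$

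### 3.2. THE LOWER BOUND

THEOREM 3.4. (*Both end points are needed*). *Consider a deterministic algorithm for $\mathcal F$ with accuracy $\epsilon$ and cost $T$.*

(i) *If it never changes sides, then*
$$T+1\ge\tfrac16\,(100B\epsilon)^{-1/3}.$$

(ii) *If it changes sides at most $S$ times, then*
$$T+1\ge\tfrac25\,3^{-S/2}\,(100B\epsilon)^{-1/6}.$$

*Proof.* Let the algorithm also evaluate its output $\hat x$, and put $Q=T+1$. Set $W=6Q$ in case (i) and $W=3^S(5Q/2)^2$ in case (ii). Run the adversary with $N=10W^2$.

At every moment the answers agree with a member of $\mathcal F$, so the algorithm respects its bounds on cost and on changes of side. By Lemmas 3.2 and 3.3, the final weights sum to at most $W$. In particular $u\le W$, by (A).

By (3.2), a bump of height $2W$ lies below $c$ if its center is at distance more than $2W+4kW$ from $I_{s,k}$ for every block $(s,k)$. The centers excluded by this condition have total measure at most
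$$\sum_{(s,k)}\big((k+1)^2+(8k+4)W\big)\le9W\sum_{(s,k)}(k+3)\le9W^2<N.$$
So there is such a bump $g$ with center in $[0,N]$.

By (B), the algorithm receives the same answers on $u+g$, and $(u+g)(\hat x)=u(\hat x)\le W$. The maximum of $u+g$ on $[0,N]$ is $2W$. By (2.2),
$$\epsilon\ge\frac{W}{BN^2}=\frac1{100BW^3}.$$
Substituting the two values of $W$ proves the theorem. ∎

## 4. A Lower Bound for Subdivision Algorithms

A subdivision algorithm may change sides freely, but it cannot look across an old matching point. Screened regions then never have to be merged, and a much flatter profile can be used.

### 4.1. CONSTRUCTION OF THE ADVERSARY

Divide $[0,N]$, where $N=6n$, into $n$ closed *cells* of length $6$. Put
$$\Lambda=\ln(1+N),\qquad \varphi(y)=1+\frac{\ln(1+y)}{\Lambda}.$$
Then $\Lambda\ge1$, and $1\le\varphi\le2$ on $[0,N]$. A cell is *free*, *marked* or *sealed*. Initially $u=0$, the first and last cells are marked, and the rest are free. We count $0$ and $N$ as matching points from the outset.

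A *left run* is an interval $[s,t]$ of length $r\ge6$ whose *origin* $s$ is a matching point. Its *profile* is $\varphi(x-s)$ and its *shadow* is $[s,s+4\Lambda r]$. Its ceiling is $\infty$ to the left of $s$, equals the profile on the shadow, and equals $3$ beyond the shadow. Right runs are the mirror images.

The adversary's ceiling $c$ is zero on marked and sealed cells and outside $[0,N]$. Elsewhere it is the minimum of the ceilings of all runs, of which there are initially none. Besides (B), the following properties are maintained.

(C) The left runs are pairwise disjoint, and so are the right runs. Every run is covered by marked cells. Every bump has its base in a run and lies below the profile of that run.

(D) Every sealed cell meets a shadow, and lies in an open interval between two matching points that contains no free cell.

An evaluation at $x$ is answered after marking the free cells that contain $x$. Right queries are handled by the mirror image of the following procedure.

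**Procedure 2: Answering a left query on $[a,b]$**

*Step 1.* Mark the free cells containing $a$. Let $z$ be the first matching point to the right of $a$, so that $b\le z$. If $(a,z)$ contains no free cell, answer and stop. Otherwise let $C$ be the first free cell in $(a,z)$, and let $t$ be its right end.

*Step 2.* If $C$ meets the shadow of a right run, seal all free cells in $(a,z)$, answer, and stop.

*Step 3.* If $a$ lies in a left run, let $s$ be its origin; otherwise let $s=a$. Add a bump $g$, centered at the midpoint of $C$ and of height in $[1,2]$, that lies below $\varphi(x-s)$ and touches it at a point $e\in C$. Mark $C$, make $[s,t]$ the left run with origin $s$, and answer.

LEMMA 4.1. *Against a subdivision algorithm, Procedure 2 is well defined and preserves* (B), (C) *and* (D).

*Proof.* If the procedure stops in Step 1 or 2, then $c=0$ on $[a,z]$, so the query is safe. In Step 2, the origin of the right run is a matching point greater than $a$, hence at least $z$. Its shadow therefore meets every newly sealed cell, which proves (D).

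Now consider Step 3. The bump exists by continuity in its height.

No sealed cell meets $(a,z)$. Indeed, $(a,z)$ contains no matching point, so otherwise it would lie inside the interval given by (D), although it contains $C$. Thus $[s,t]$ is covered by marked cells. If an old run with origin $s$ is being replaced, it did not enter the interior of $C$, so it is extended and its ceiling on $[0,N]$ does not increase. Every other left run either ends before $s$ or starts at or after $z$. This proves (C).

We check that $g$ lies below the old ceiling. On $C$, a left run with origin at most $s$ has ceiling at least $\varphi(x-s)$. The other left runs have infinite ceiling there. Right runs have ceiling at least $3$ there, because Step 2 did not apply. So Lemma 2.1 protects the earlier answers.

For the new query, let $\ell$ be the tangent to $\varphi(x-s)$ at $e$. The point $a$ is not in the base of a bump that belongs to a right run, since that run would reach $z$ and contain the free cell $C$. Hence (C) gives $u(a)\le\varphi(a-s)\le\ell(a)$.

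The new ceiling vanishes on $[a,t]$ and is at most $\ell$ on the shadow of $[s,t]$. Beyond the shadow it is at most $3$. There, with $r=t-s\ge6$,
$$\ell(x)\ge1+\frac{(4\Lambda-1)r}{\Lambda(1+r)}\ge1+\frac{3r}{1+r}>3.$$
Lemma 2.2, applied to $[a,t]$, shows that the new query is safe. ∎

### 4.2. THE LOWER BOUND

THEOREM 4.2. (*Subdivision gains at most a logarithm*). *Every deterministic subdivision algorithm for $\mathcal F$ has cost $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Let $n$ be the largest integer with $36Bn^2\epsilon<1$. Let the cost be $T$, evaluate the output, and put $Q=T+1$.

At most $2+3Q\le5Q$ cells are marked. By (C), the lengths of all runs sum to at most $60Q$. The shadow of a run of length $r$ meets at most $4\Lambda r/6+2\le\Lambda r$ cells. Hence at most $65\Lambda Q$ cells are marked or meet a shadow.

Suppose that $n>65\Lambda Q$. By (D), some free cell meets no shadow. The bump of height $3$ centered in this cell lies below $c$, so adding it changes no answer. Since $u\le2$, the error of the algorithm on the resulting function is at least $1/(BN^2)>\epsilon$. This is a contradiction, so
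$$Q\ge\frac{n}{65\ln(1+6n)}. \qquad ∎$$

On an interval of length $h$, a function in $\mathcal F$ is at least its smaller end value minus $h^2/8$. Grid search therefore costs $O(\epsilon^{-1/2})$, and Theorem 4.2 is sharp up to the logarithm.

## 5. Algorithms with Overlapping Intervals

We now show that the lower bounds are caused by the restrictions on sides and intervals. Both algorithms use only values and LLBF's of $f$. Let $\bar f$ be the lowest value found so far; a point attaining it is returned at the end. We use the fact that
$$f[p,x]=\int_0^1f'(p+\tau(x-p))\,d\tau\quad\text{is }\tfrac12\text{-Lipschitz in }x. \tag{5.1}$$

### 5.1. USING BOTH SIDES

A lower common tangent over a point tells us which side of that point can be discarded. Such tangents are the bridges of convex hull algorithms [9]. We find an approximate one by looking right and left in turn. The convergence argument resembles Radzik's analysis of Newton's method for fractional optimization [12].

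LEMMA 5.1. *Let $f\in\mathcal F$, $\zeta\in(0,1)$ and $0<\eta<1/2$. One can find $p<q$ with $\zeta\in[p,q]$ such that the line $\ell$ through $(p,f(p))$ and $(q,f(q))$ satisfies $f\ge\ell-4\eta$ on $[0,1]$. This takes $O(\log(1/\eta))$ stages, alternately left and right, each of cost $O(\log(1/\eta))$.*

*Proof.* Given $t<1$, the LLBF's on $[t,b]$ and $[t,1]$ matched at $t$ have the same slope exactly when $[t,b]$ contains a minimizer of $f[t,\cdot]$ over $[t,1]$. By (5.1), bisection on $b$ finds a point $t'>t$ at which $f[t,t']$ is within $\eta^2$ of this minimum. That is one stage. The mirror image moves to the left.

Start at $t_0=\zeta$ and move right and left in turn, obtaining $t_1,t_2,\dots$. Let $\ell_k$ be the line through the graph points at $t_k$ and $t_{k+1}$, and let $\sigma_k$ be its slope. Put $w_k=|t_{k+1}-t_k|$ and $d_k=|\sigma_{k+1}-\sigma_k|$. For $x$ on the same side of $t_k$ as $t_{k+1}$,
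$$f(x)\ge\ell_k(x)-\eta^2|x-t_k|. \tag{5.2}$$
Stop at the first $k$ with $d_k\le3\eta$. Then (5.2) for $k$ and $k+1$ gives $f\ge\ell_k-4\eta$ on $[0,1]$.

Suppose that $d_k>3\eta$ and, by symmetry, that $t_k<t_{k+1}$. Inequality (5.2) for $k+1$, taken at $t_k$, gives $\sigma_{k+1}\ge\sigma_k-\eta^2$. Hence $\sigma_{k+1}=\sigma_k+d_k$. On the other hand,
$$f[x,t_{k+1}]\le\sigma_k+2\eta\qquad\text{for } t_k\le x<t_{k+1}.$$
For $t_{k+1}-x\ge\eta$ this follows from (5.2), even with $\eta$ in place of $2\eta$. For the other $x$, use (5.1) to compare with the point $\max\{t_k,t_{k+1}-\eta\}$. It follows that $t_{k+2}<t_k$. Thus the chord intervals are nested until we stop, and all of them contain $\zeta$.

If also $d_{k+1}>3\eta$, then (5.2) at $t_{k+3}$ gives
$$-d_kw_{k+1}+(d_k-d_{k+1})w_{k+2}\ge-\eta^2w_{k+2}.$$
Dividing by $d_kw_{k+2}$,
$$\frac{d_{k+1}}{d_k}+\frac{w_{k+1}}{w_{k+2}}\le\frac43.$$
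The product of these two ratios is at most $4/9$, so $d_k/w_{k+1}$ at least halves at each step. Before we stop, this quantity is at most $1$ by (5.1), and it exceeds $3\eta$. This bounds the number of stages. ∎

THEOREM 5.2. *For $\mathcal F$ there is a deterministic algorithm of cost $O(\log^3(1/\epsilon))$. For each fixed $\gamma>0$ there is also one of cost $O(\epsilon^{-\gamma})$ that changes sides $O(\log(1/\epsilon))$ times.*

*Proof.* Apply Lemma 5.1 with $\eta=\epsilon/4$. If $\ell$ has nonnegative slope, then $f\ge f(p)-\epsilon\ge\bar f-\epsilon$ on $[\zeta,1]$. Otherwise $f\ge f(q)-\epsilon\ge\bar f-\epsilon$ on $[0,\zeta]$. So one side of $\zeta$ can be discarded.

In each round, do this for $m$ equally spaced interior points of the remaining interval, running their stages in step with each other. A round costs $O(m\log^2(1/\epsilon))$, changes sides $O(\log(1/\epsilon))$ times, and divides the remaining length by at least $m+1$. When the length is at most $\sqrt\epsilon$, evaluate the two ends and stop. The choices $m=1$ and $m=\lceil\epsilon^{-\gamma/2}\rceil$ give the two claims. ∎

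Together with Theorem 3.4(ii), this determines the order of the number of changes of side.

COROLLARY 5.3. *Fix $0<\gamma<1/6$. For deterministic algorithms for $\mathcal F$ of cost $O(\epsilon^{-\gamma})$, $\Theta(\log(1/\epsilon))$ changes of side are necessary and sufficient.*

### 5.2. USING ONE SIDE

The second algorithm is recursive. A *call* finds an evaluated $\delta$-minimizer of $f(x)+\sigma x$ on a subinterval $J$, and its *size* is $|J|/\sqrt\delta$. Adding $\sigma x$ only shifts the LLBF slopes. A call is therefore a rescaled instance of the original problem, which has size $\epsilon^{-1/2}$.

We first find a good matching point, by a finite version of Ekeland's argument [6].

LEMMA 5.4. *Let $\delta,\mu>0$, let $J$ have length $2\delta/\mu$, and put $\nu=|J|/\sqrt\delta$. One can find a $\delta$-minimizer $q$ of $f(x)+\mu x$ on $J$ such that*
$$f[q,t]\ge-4\mu\qquad\text{for all } t\in J \text{ with } t\ge q+\mu.$$
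*This takes one call of size $\nu$, and finitely many calls of sizes at most $\sqrt2\,\nu\,2^{-j/2}$, $j=0,1,\dots$. Each of the latter size bounds that is used exceeds $1$.*

*Proof.* Put $\delta_j=8^{-j}\delta$, $\mu_j=2^{-j}\mu$, $g_0(x)=f(x)+\mu x$ and $g_{j+1}(x)=g_j(x)+\mu_jx$. Let $p_0$ be a $\delta$-minimizer of $g_0$ on $J$.

While $\delta_j>\mu^2$, find a $\delta_{j+1}$-minimizer $p_{j+1}$ of $g_{j+1}$ on $J\cap[p_j,p_j+\delta_j/\mu_j]$, keeping $p_j$ if it is better. This call has size at most $\sqrt{8\delta_j}/\mu_j=\sqrt2\,\nu\,2^{-j/2}$, a number greater than $1$.

By induction, $g_j\ge g_j(p_j)-\delta_j$ on the part of $J$ to the right of $p_j$. Indeed, this bound implies $g_{j+1}\ge g_{j+1}(p_j)$ beyond $p_j+\delta_j/\mu_j$. Also $g_0(p_{j+1})\le g_0(p_j)$, because $p_{j+1}\ge p_j$ and $g_{j+1}(p_{j+1})\le g_{j+1}(p_j)$.

Let $q$ be the last point. The total slope added to $f$ is at most $3\mu$. So $f(t)-f(q)\ge-3\mu(t-q)-\mu^2$ for $t\ge q$ in $J$, which gives the claim. ∎

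Rescale the problem so that the interval is $[0,n]$, the accuracy is $1$, and $|f''|\le1$. Put
$$R=500,\qquad\delta=R^{-2},\qquad K=3R^4.$$
Define lengths by $L_{i+1}=(R^2/10)L_i$ and $L_{K+1}=n/(2R)$, and put $\mu_i=2\delta/L_i$. If $L_0<R$, then $n$ is bounded by an absolute constant and we use a grid. Otherwise we proceed as follows.

**Algorithm 1: Left queries only**

*Step 1.* Make a call for $f$ on $[0,n]$ with accuracy $R^2$. Set $x=0$.

*Step 2.* If $x>n-n/R$, make a call for $f$ on $[x,n]$ with accuracy $1$ and stop.

*Step 3.* Make a call for $f$ on $[x,x+L_0]$ with accuracy $R^2$. If the returned value exceeds $\bar f+R^2$, set $x\leftarrow x+L_0$ and go to Step 2. Otherwise set $i=0$.

*Step 4.* Apply Lemma 5.4 to $[x,x+L_i]$ with $\delta$ and $\mu_i$, obtaining $q$. Make a left query on $[q,q+L_{i+1}]$. If the LLBF has slope at least $-5\mu_i$, set $x\leftarrow q+L_{i+1}$ and go to Step 2. Otherwise set $x\leftarrow q$ and $i\leftarrow i+1$, and repeat Step 4.

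THEOREM 5.5. *There is an absolute constant $\alpha>0$ such that Algorithm 1, applied recursively, solves the problem for $\mathcal F$ at cost $O(\epsilon^{-1/2+\alpha})$.*

*Proof.* We prove correctness, bound the repetitions of Step 4, and then add up the sizes of the calls.

1. *The inequality $f\ge\bar f-1$ holds on the part already passed.* This is clear for an interval skipped in Step 3. In Step 4 we have $f\ge f(q)-3\delta$ on $[x,x+L_i]$. If the slope test succeeds, then also $f\ge f(q)-5\mu_iL_{i+1}=f(q)-1$ on the query interval.

2. *The index $i$ never exceeds $K$.* With the value of $x$ at level $i$, let
$$G_i=\min_{x\le t\le x+L_i}\big(f(t)+\mu_i(t-x)\big).$$
Then $G_i\ge\min f$, and Steps 1 and 3 give $G_0\le\min f+3R^2$.

Suppose that the slope test fails. Since $\mu_i\le L_{i+1}$, (5.1) gives a point $t\in[q+\mu_i,q+L_{i+1}]$ with $f[q,t]<-4\mu_i$. By Lemma 5.4, $t>x+L_i$. Therefore
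$$G_{i+1}\le f(t)+\mu_{i+1}(t-q)\le f(q)-\mu_i(t-q)\le G_i+\delta-\mu_i(t-x)\le G_i-\delta.$$
At most $3R^2/\delta=K$ consecutive failures are thus possible. Since $L_0+\dots+L_{K+1}\le n/R$, all intervals stay inside $[0,n]$.

3. *The sizes contract.* Assign to each call its stated size bound, using $n/R$ in Step 2. All these bounds are at least $1$. Steps 1, 2 and 3 each contribute at most $n/R$ in total.

Level $i$ of Step 4 contributes at most $6RL_i$. A sequence of levels ending with a success at level $i$ therefore contributes at most $12RL_i=120L_{i+1}/R$, and it advances $x$ by at least $L_{i+1}$. Writing the size bounds as $\tau_jn$, we obtain
$$\sum_j\tau_j\le123/R<1/4.$$

The numbers $n/L_0$ and $K$ are absolute constants, and the size bounds in Lemma 5.4 decrease geometrically. So there is an absolute constant $A\ge1$ that bounds both $\sum_j\sqrt{\tau_j}$ and the number of queries made outside calls. By Hölder's inequality, for small enough $\alpha>0$,
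$$\sum_j\tau_j^{1-2\alpha}\le(1/4)^{1-4\alpha}A^{4\alpha}\le\tfrac12.$$

Choose $D\ge2A$ large enough to cover the grid cases. By induction on the depth of the recursion, a problem of size at most $n$, where $n\ge1$, costs at most $Dn^{1-2\alpha}$. Indeed, the recursive case costs at most $A+\frac12Dn^{1-2\alpha}$. Finally take $n=\epsilon^{-1/2}$. ∎

## 6. Discussion

Table I collects the bounds.

*Table I. Worst-case cost of deterministic algorithms on $\mathcal F$ with perfect LBF's*

| Use of the LBF's | Lower bound | Upper bound |
|---|---|---|
| Subdivision, both sides | $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$ | $O(\epsilon^{-1/2})$ |
| Arbitrary intervals, one side | $\Omega(\epsilon^{-1/3})$ | $O(\epsilon^{-1/2+\alpha})$ |
| Arbitrary intervals, $o(\log(1/\epsilon))$ changes of side | $\epsilon^{-1/6+o(1)}$ | $O(\epsilon^{-1/2+\alpha})$ |
| Arbitrary intervals, both sides | not studied here | $O(\log^3(1/\epsilon))$ |

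For the subdivision scheme of [16], even perfect LBF's of $f$ and $f'$ leave the worst-case exponent equal to that of grid search. Yet perfect LLBF's of $f$ alone carry enough information for an exponential speedup. To obtain it, an algorithm must look across earlier matching points, and it must alternate between left and right end points at least logarithmically often.

The results are worst-case statements in an oracle model, so they do not conflict with the good performance reported in [16] on standard test functions. They do not cover algorithms that inspect a formula for $f$ or obtain range estimates from another source. The upper bounds assume exact answers and a known bound on $f''$.

Two questions remain open. The first is the exact one-sided exponent, which we have only placed in $[1/3,1/2)$; the constant $\alpha$ given by our proof is extremely small. The second is the effect of randomization, to which our adaptive adversaries do not apply.
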